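# Optimal is not Representative! Exact Gaussian-Kernel MMD Prototypes Segregate Normal Data in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

`MMD-critic` summarizes a dataset by a subset with small maximum mean discrepancy (MMD), found greedily. We ask what exact optimization would return. For a Gaussian kernel of fixed bandwidth and $n$ standard normal samples in fixed dimension, we prove that the optimal subset *segregates*: it takes all the data in some regions and none in others. On the line, with probability tending to one, every optimal subset of every size consists of $(\log n)^{O(1)}$ blocks of consecutive order statistics. In every fixed dimension, there is a noiseless binary task on which $m$ optimal prototypes, selected without labels, have expected nearest prototype error at least $\frac12(1-m/n)-o(1)$. Polylogarithmically many random prototypes have vanishing error on the same task. These results follow from a general theorem for data with a uniform random component and one point that sticks out. They are asymptotic and concern exact or extremely accurate optimization. The segregation bound fails for the Laplace kernel.

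## 1 Introduction and Related Work

A set of prototypes should show its reader what the data look like. Kim, Khanna and Koyejo (2016) formalized this goal as choosing the subset closest to the full dataset in MMD. Their method, `MMD-critic`, builds the subset greedily and then adds *criticisms*, which are points that the prototypes explain poorly. They give a $1-1/e$ guarantee for nearly diagonal kernel matrices, evaluate the prototypes with a nearest prototype classifier, and leave weaker conditions and the effect of the kernel as open directions.

It is natural to expect that better optimization at realistic bandwidths would give better prototypes. We study the limit of that program, the exact minimizer.

Consider selecting half of $n$ normal samples on the line. One might expect the best half to resemble every second order statistic. We show that, for the Gaussian kernel, it consists of only polylogarithmically many blocks. The same holds for every other subset size. In higher fixed dimension, selected and unselected points meet only in a thin layer. Thus the optimum can be far worse than a random subset under the classifier used to evaluate `MMD-critic`.

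The cause is an extreme data point. That point is either selected or not, and in both cases it receives the wrong weight. Because the Gaussian kernel is analytic, this error leaves a faint trace in the witness function everywhere. The optimizer rearranges the bulk of the data to reduce it.

The difficulty is that prototypes must be data points. They cannot move infinitesimally, so there is no stationarity equation, and the trace may be far smaller than the effect of any single swap. Our main technical contribution shows that a subset which is not segregated admits combinations of swaps that imitate an infinitesimal move to superpolynomial accuracy. To our knowledge, no earlier published work describes the shape of the optimal subset.

## 2 Preliminaries

The data are $\mathsf X=\{x_1,\dots,x_n\}\subset\mathbb R^d$. We write $\|\cdot\|$ for the Euclidean norm, $B(x,r)=x+[-r,r]^d$, and $Q=[0,1]^d$. Given $\mathsf S\subset[n]$, a point $x_i$ is *selected* if $i\in\mathsf S$. We always assume $1\le m=|\mathsf S|\le n-1$.

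### 2.1 Maximum Mean Discrepancy

We use the Gaussian kernel $k(x,y)=\exp(-\gamma\|x-y\|^2)$, with reproducing kernel Hilbert space $\mathcal H$. The witness function and the discrepancy are

$$f=\frac1n\sum_{i\in[n]}k(x_i,\cdot)-\frac1m\sum_{i\in\mathsf S}k(x_i,\cdot),\qquad \mathrm{MMD}^2(\mathsf S)=\|f\|_{\mathcal H}^2 .$$

We call $\mathsf S$ *optimal* if it minimizes the MMD among sets of its size. Every nonempty solution of problem (7) of Kim et al., with a budget below $n$, is optimal in this sense.

Their framework allows any kernel, and their Example 5 covers the Gaussian. The formula they print for the radial basis function kernel has an unsquared norm, which gives the Laplace kernel. Proposition 8 shows that the two kernels behave differently.

### 2.2 Interfaces and Exposed Points

The *interface* of $\mathsf S$ at scale $r$ is

$$\partial_r\mathsf S=\{x: B(x,r)\text{ contains both a selected and an unselected point}\}.$$

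For a random half of $n$ uniform points in $Q$, the interface fills almost all of $Q$ once $r\gg n^{-1/d}$.

A data point $x_o$ is *$L$-exposed* if $\|x_o\|\le L$ and some unit vector $u$ satisfies $\langle u,x_o-x_i\rangle\ge1/L$ for all $i\ne o$.

## 3 Segregation of Optimal Prototypes

We state a general result first and specialize to normal data in Section 5.

**Theorem 1 (Segregation).** *For each $d$ there is a constant $C$ with the following property. Let $L\ge\max(C,\log n)$ and $1/L\le\gamma\le L$. Let $x_1,\dots,x_{n_0}$ be independent and uniform on $Q$, where $1\le n_0\le n$. With probability at least $1-e^{-L}$, the following holds for every choice of the other $n-n_0$ points such that $\mathsf X$ has an $L$-exposed point. Every optimal $\mathsf S$, of any size, satisfies*

$$\operatorname{vol}(Q\cap\partial_r\mathsf S)\le L^Cr\qquad\text{for all } r\ge n_0^{-1/d}. \tag{1}$$

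*More generally, (1) holds whenever no exchange of at most $L^C$ prototypes lowers $\mathrm{MMD}^2(\mathsf S)$ by more than $\exp(-L^C)$.*

The right side of (1) is the order of the volume of an $r$-neighborhood of a hypersurface of area $L^C$.

**Example 2 (One outlier).** *Take $n-1$ uniform points in $Q$ and add the point $(2,0,\dots,0)$. For fixed $\gamma$ and large $n$, Theorem 1 applies with $L=\log n$.*

The proof uses three lemmas. Throughout, $L$ is sufficiently large in terms of $d$, $n\le e^L$, and $1/L\le\gamma\le L$. Set

$$\eta=\exp(-L^{10}),\qquad K=\lceil L^{11}\rceil .$$

Let $\mathcal P$ be the space of real polynomials of degree at most $K$, taken modulo constants. Its dimension $D$ satisfies $K\le D\le(K+1)^d$.

### 3.1 The Witness Function is Nowhere Flat

**Lemma 3.** *Suppose $\mathsf X$ has an $L$-exposed point. For every $\mathsf S$, $z\in Q$ and $\rho\in[e^{-L},1]$, some $y\in B(z,\rho)$ has $\|\nabla f(y)\|\ge\eta$.*

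### 3.2 A Large Interface Supplies Swaps in Every Direction

Call $\rho$ *admissible* if it is a power of $1/2$, $n_0\rho^d\ge D^3$ and $\rho\le D^{-5}$. In particular $\rho\ge e^{-L}$.

A *site* is a point $z\in\rho\mathbb Z^d$ whose *window* $W_z=B(z,\rho)$ lies in $Q$. A site is *mixed* if its window contains both a selected and an unselected point.

We refer to $x_1,\dots,x_{n_0}$ as the *uniform points*. Suppose that every window contains one, as Lemma 5 will guarantee. A window is *full* if at least half of its uniform points are selected, and *sparse* if at least half are unselected.

A *move* is an ordered pair of sites $(z,z')$, with $z'-z=\pm6d\rho\,e_j$ for a coordinate vector $e_j$, such that at least one of the following holds:

1. $W_z$ contains a selected point and $W_{z'}$ is sparse.
2. $W_z$ is full and $W_{z'}$ contains an unselected point.

A move lets us replace a prototype in $W_z$ by a point of $W_{z'}$, with many choices on at least one side.

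Put $\Delta=D^4\rho$. For a site $z$ and a nonempty set of sites $\Omega$, define norms on $\mathcal P$ by

$$|p|_z=\max_{1\le|\alpha|\le K}\rho\,\Delta^{|\alpha|-1}|\partial^\alpha p(z)|,\qquad |p|_\Omega=\max_{z\in\Omega}|p|_z .$$

A move $(z,\,z+6d\rho\,\sigma e_j)$, with $\sigma=\pm1$, is *uphill* for $p$ if $\sigma\rho\,\partial_jp(z)=|p|_z$. We call $\Omega$ *rich* if every $p$ with $|p|_\Omega=1$ has at least $D^{73}$ uphill moves $(z,z')$ with $z\in\Omega$ and $|p|_z\ge1/(8D)$.

**Lemma 4.** *Let $\rho$ be admissible, and suppose every window contains a uniform point. If more than $D^{77}\rho^{1-d}$ sites are mixed, then a rich set exists.*

**Lemma 5 (Exchange lemma).** *With probability at least $1-e^{-L}$ over the uniform points, the following holds for all admissible $\rho$, all choices of the other points, and all $\mathsf S$. Every window contains a uniform point. Moreover, let $\Omega$ be rich, let $N=D^{70}$, and let $\tau$ be a linear functional on $\mathcal P$ with $|\tau(p)|\le|p|_\Omega$. Then there are distinct selected points $a_1,\dots,a_N\in Q$ and distinct unselected points $a'_1,\dots,a'_N\in Q$ with*

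$$\Big|\sum_{i=1}^N\big(p(a_i')-p(a_i)\big)-\tau(p)\Big|\le e^{-K/2}|p|_\Omega\qquad\text{for all }p\in\mathcal P. \tag{2}$$

To prove Theorem 1, we take $\tau$ to be a tiny multiple of a directional derivative at the point given by Lemma 3.

## 4 Related Work

Most results on MMD subset selection bound the value of the objective. Examples are analyses of greedy methods (Teymur et al., 2021; Pronzato, 2023) and kernel thinning (Dwivedi and Mackey, 2024). Exact selection is NP-hard for general kernels (Joshi et al., 2011; Kirk, 2026). For $m=n/2$, the problem is the kernel version of the pure-strategy experimental design of Kallus (2018). Chen et al. (2025) study stationary MMD points, which are free to move continuously.

The Gaussian MMD is known not to control the Wasserstein distance through any Hölder inequality (Vayer and Gribonval, 2023; see also Pegoraro, 2026). So some measures with small MMD are poor geometric approximations. We show that the minimizer itself is such an approximation on ordinary data, even though random subsets are good ones.

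The closest structural result we know is due to Polyanskiy and Wu (2020). They show that the nonparametric maximum likelihood estimator for a one-dimensional Gaussian mixture with subgaussian mixing distribution has $O(\log n)$ atoms. Lemma 3 adapts their idea of evaluating an analytic function beyond the extreme observation. Their problem is convex, and their argument starts from its first-order conditions. Lemmas 4 and 5 replace those conditions in our discrete problem.

Lemma 5 uses the Fourier method from number partitioning and discrepancy theory (Borgs et al., 2001; Kuperberg et al., 2017; Hoberg and Rothvoss, 2019). Correcting a solution with random subset sums is familiar from random integer programming (Dyer and Frieze, 1989). The sorted phase of constrained number partitioning (Borgs et al., 2004) is an earlier instance of a segregated optimum. The volume argument in Lemma 4 is in the spirit of outlier removal (Dunagan and Vempala, 2004). The new obstacle here is that the available swaps are one-sided and depend on $\mathsf S$, which in turn depends on all the data.

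## 5 Results

Fix $d$ and $\gamma>0$, and let the data be independent samples from $P=\mathcal N(0,I_d)$. "With high probability" means with probability tending to one as $n\to\infty$.

### 5.1 The Shape of the Optimal Subset

**Corollary 6.** *There is a constant $C'=C'(d)$ such that, with high probability, the following hold for all $m$ and all optimal $\mathsf S$ of size $m$.*

1. *$P(\partial_r\mathsf S)\le(\log n)^{C'}r$ for all $r\ge n^{-1/d}$.*
2. *If $d=1$, then $\mathsf S$ consists of at most $(\log n)^{C'}$ blocks of consecutive order statistics.*

### 5.2 The Nearest Prototype Classifier

Partition $\mathbb R^d$ into grid cells of side $h=(\log n)^{-C'-1}$, and give each cell an independent fair binary label. Each point takes the label of its cell. Prototypes are selected without labels, as with the global kernel of Kim et al. A test point drawn from $P$ is assigned the label of its nearest prototype.

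**Corollary 7.** *With high probability, every optimal set of every size $m$ has test error, averaged over the labels, at least*

$$\tfrac12(1-m/n)-o(1).$$

*For every labeling of the cells, a uniformly random subset of size $m\ge(\log n)^{d(C'+2)}$ has expected test error $o(1)$.*

Thus $n/\log n$ optimal prototypes are asymptotically no better than guessing on this task.

### 5.3 Sharpness and the Choice of Kernel

A standard test function argument gives bounds in the opposite direction.

**Proposition 8.** *Let $m\to\infty$ with $m\le n/2$. With high probability, every optimal $\mathsf S$ of size $m$ has $Q\subset\partial_r\mathsf S$ for some $r=O((\log m)^{-1/4})$. For the Laplace kernel $\exp(-\gamma\|x-y\|)$, the same holds with $r=O(m^{-2/(6d+3)})$.*

Taking $m=\lfloor n/2\rfloor$ shows that neither part of Corollary 6 can hold with $C'<1/4$. In particular, the optimal half on the line has $(\log n)^{\Theta(1)}$ blocks for the Gaussian kernel and $n^{\Omega(1)}$ blocks for the Laplace kernel.

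## 6 Conclusion

For the Gaussian kernel on normal data, solving the prototype problem of `MMD-critic` exactly can give a much worse classifier than random sampling. This limits what improved optimization alone can achieve.

Our exponents are large and grow with $d$, so we make no claim about practical sample sizes. We also do not show that greedy selection segregates. The exact exponent in the number of blocks, and the optimization accuracy at which segregation begins, remain open.

## Proof of Theorem 1

Work on the event of Lemma 5. Given $r\ge n_0^{-1/d}$, choose an integer power of two $\rho\in[D^3r,2D^3r)$. If $\rho>D^{-5}$, then $r>D^{-8}/2$, and (1) is trivial for large $C$. Otherwise $\rho$ is admissible.

**Few mixed sites:** Suppose at most $D^{77}\rho^{1-d}$ sites are mixed. Let $x\in Q\cap\partial_r\mathsf S$ be at distance at least $2\rho$ from the boundary of $Q$, and let $z$ be a nearest point of $\rho\mathbb Z^d$. Then $x\in B(z,\rho/2)$ and $B(x,r)\subset W_z\subset Q$, so $z$ is a mixed site. Hence

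$$\operatorname{vol}(Q\cap\partial_r\mathsf S)\le(4d+D^{77})\rho\le L^Cr .$$

**Many mixed sites:** Otherwise Lemma 4 gives a rich set $\Omega$. We construct an improving exchange.

Choose $z\in\Omega$. By Lemma 3, there are $y\in W_z$ and a unit vector $v$ with $\partial_vf(y)\ge\eta$. Put $\tau(p)=\eta^2\partial_vp(y)$. Taylor expansion at $z$ (see (4) below) gives $\rho|\partial_jp(y)|\le2|p|_z$ for each $j$. So $|\tau(p)|\le2\sqrt d\,\eta^2e^L|p|_\Omega\le|p|_\Omega$. Take the exchange of Lemma 5, and set

$$V=\sum_{i=1}^N\big(k(a_i',\cdot)-k(a_i,\cdot)\big).$$

Let $\|g\|_{\mathcal H}\le1$. The functions $e^{-\gamma\|x\|^2}(2\gamma)^{|\alpha|/2}x^\alpha/\sqrt{\alpha!}$ form an orthonormal basis of $\mathcal H$ (Steinwart et al., 2006). By Cauchy–Schwarz, $g$ extends to an entire function with $|g(\zeta)|\le\exp(2\gamma\|\operatorname{Im}\zeta\|^2)$. Its Taylor coefficients at the origin are therefore bounded by $e^{128dL}8^{-|\alpha|}$.

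Let $g_K$ be the Taylor polynomial of degree $K$, and let $A=2^de^{128dL}$. On the polydisc of radius 2 we have $|g_K|\le A$ and $|g-g_K|\le A2^{-K}$. Cauchy's estimates give, on $Q$,

$$|\partial_j(g-g_K)|\le A2^{-K},\qquad |\partial^\alpha g_K|\le AK^{|\alpha|}.$$

Since $\rho\le\Delta\le1/K$, it follows that $|g_K|_\Omega\le A$. Applying (2) to $g_K$ yields

$$\big|\langle V,g\rangle-\eta^2\partial_vg(y)\big|\le Ae^{-K/2}+(2N+\sqrt d)A2^{-K}\le\eta^4. \tag{3}$$

The functional $g\mapsto\partial_vg(y)$ has norm $\sqrt{2\gamma}$, and $\|f\|_{\mathcal H}\le2$. So (3) gives $\langle V,f\rangle\ge\eta^3-2\eta^4$ and $\|V\|_{\mathcal H}^2\le3L\eta^4$. The new witness function is $f-V/m$, and

$$\|f\|_{\mathcal H}^2-\|f-V/m\|_{\mathcal H}^2=\frac{2\langle V,f\rangle}{m}-\frac{\|V\|_{\mathcal H}^2}{m^2}\ge\frac{\eta^3}{m}>\eta^4 .$$

For large $C$ we have $N\le L^C$ and $\eta^4\ge\exp(-L^C)$. This contradicts the hypothesis on $\mathsf S$. ∎

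## Proof of Lemma 3

**Beyond the exposed point:** Write $f=\sum_iw_ik(x_i,\cdot)$. Then $\sum_i|w_i|\le2$. Since $w_o$ is $1/n$ or $1/n-1/m$, we have $|w_o|\ge n^{-2}\ge e^{-2L}$.

Let $t=2L^3$. For $i\ne o$ we have $\|x_o+tu-x_i\|^2\ge t^2+2t/L$. Therefore

$$|f(x_o+tu)|\ge e^{-\gamma t^2}(e^{-2L}-2e^{-4L}),\qquad |f(x_o+2tu)|\le2e^{-4\gamma t^2}.$$

Here $4L^5\le\gamma t^2\le4L^7$. The mean value theorem gives a point $x_*$ with $|\partial_uf(x_*)|\ge e^{-5L^7}$ and $\|x_*-z\|\le R:=5L^3$.

**Back to the window:** Write $x_*=z+s_*v$ with $\|v\|=1$ and $s_*\in[0,R]$. The function $g(s)=\partial_uf(z+sv)$ is entire. For complex $s$ with $|s|\le8R$,

$$|g(s)|\le4\gamma\sup_{a\ge0}(a+8R)e^{-\gamma a^2+64\gamma R^2}\le e^{2000L^7}.$$

Let $J=\lceil L^8\rceil$, and let $I$ be the polynomial of degree at most $J$ that interpolates $g$ at $s_i=i\rho/J$, for $0\le i\le J$. Hermite's remainder formula gives

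$$|g(s_*)-I(s_*)|=\frac1{2\pi}\left|\oint_{|s|=8R}\frac{g(s)}{s-s_*}\prod_{i}\frac{s_*-s_i}{s-s_i}\,ds\right|\le2e^{2000L^7}7^{-J}\le\tfrac12e^{-5L^7}.$$

Lagrange's formula gives

$$|I(s_*)|\le(J+1)(RJ/\rho)^J\max_i|g(s_i)|\le e^{3L^9}\max_i|g(s_i)|.$$

Thus $|g(s_i)|\ge\frac12e^{-5L^7-3L^9}\ge\eta$ for some $i$. Take $y=z+s_iv$. ∎

## Proof of Lemma 4

**Chains:** A *chain* is a sequence of sites with constant step $\pm6d\rho\,e_j$. We claim that a chain in which no consecutive pair is a move has at most two mixed sites.

The first mixed window contains a selected point. The next window is then not sparse, so it is full. The one after that contains no unselected point, so it is also full. By induction, no later window contains an unselected point. This proves the claim.

**Deleting sites:** Suppose that no rich set exists, and start with $\Omega$ equal to the set of all sites. While $\Omega$ is nonempty, choose $p$ with $|p|_\Omega=1$ that violates richness, and replace $\Omega$ by

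$$\Omega'=\{z\in\Omega:|p|_z<1/(8D)\}.$$

**The number of rounds:** Suppose $\Omega'$ is nonempty, and let $U,U'$ be the unit balls of $|\cdot|_\Omega$ and $|\cdot|_{\Omega'}$. The translates of $(1-\frac1{4D})U$ by $-2p$, $0$ and $2p$ are disjoint and lie in $U'$. Hence $\operatorname{vol}U'\ge\frac94\operatorname{vol}U$.

For any two sites, Taylor expansion gives $|q|_{z'}\le e^d\rho^{-K}|q|_z$ for all $q\in\mathcal P$. So the volume can grow by a total factor of at most $e^{(d+KL)D}$. The process therefore ends, with $\Omega$ empty, within $D^3$ rounds.

**Mixed sites deleted in one round:** At most $d\rho^{1-d}$ axis-parallel lines contain sites. We count two kinds of deleted site.

First, suppose no first derivative attains the maximum defining $|p|_z$. Considering a maximizing multi-index of least order, we find $j$ and $\alpha\ne0$ with

$$\Delta|\partial_j\partial^\alpha p(z)|>|\partial^\alpha p(z)|.$$

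The restriction $q$ of $\partial^\alpha p$ to the line through $z$ in direction $e_j$ is nonzero. Since $q'(s)/q(s)=\sum_\zeta(s-\zeta)^{-1}$, summed over the complex roots, the coordinate $z_j$ lies within $K\Delta$ of a root. Summing over $\alpha$, this accounts for at most $DK(2KD^4+1)\le3D^7$ sites per line.

Every other deleted site lies in one of the sets

$$\Omega_{j,\sigma}=\{z\in\Omega:\sigma\rho\,\partial_jp(z)=|p|_z\ge1/(8D)\}.$$

Whether a site belongs to this set is determined by the signs of at most $3D^4$ polynomials of degree at most $K$. Each earlier round contributes $2D$ of them, and the current round contributes $2D+1$. Their roots divide a line in direction $e_j$ into at most $7D^5$ intervals or single points on which membership is constant.

Each such piece of $\Omega_{j,\sigma}$ splits into at most $6d$ chains with step $6d\rho\,\sigma e_j$. A consecutive pair in one of these chains that is a move is uphill for $p$. By the choice of $p$, there are fewer than $D^{73}$ such pairs in total. Cut the chains at these pairs and apply the claim. The round deletes at most

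$$d\rho^{1-d}(3D^7+168dD^5)+2D^{73}\le D^{74}\rho^{1-d}$$

mixed sites. Summing over the rounds shows that at most $D^{77}\rho^{1-d}$ sites are mixed. ∎

## Proof of Lemma 5

**The good event:** Write $\|s\|_{\mathbb T}$ for the distance from $s$ to $2\pi\mathbb Z$. We require the following for every window $W$ at every admissible scale.

- (E1) $W$ contains at least $D^3$ uniform points.
- (E2) Let $q$ be a real polynomial of degree at most $K$ with $\sup_W|q|\le e^{3K}$, and let $\beta\in[e^{-K},1]$. The fraction of the uniform points of $W$ with $\|q\|_{\mathbb T}\le\beta$ is at most $1/8$ plus the fraction of the volume of $W$ with $\|q\|_{\mathbb T}\le4\beta$.

There are at most $2n_0\le2e^L$ windows. Each has expected count at least $2D^3$, so it violates (E1) with probability at most $e^{-D^3/4}$.

The polynomials in (E2) have an $e^{-K}$-net, in the supremum norm on $W$, of size at most $(3e^{4K})^{D+1}$. Given $q$ and $\beta$, take a nearest net element $\tilde q$ and a multiple $\tilde\beta$ of $e^{-K}$ in $[\beta+e^{-K},\beta+2e^{-K}]$. On $W$,

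$$\{\|q\|_{\mathbb T}\le\beta\}\subset\{\|\tilde q\|_{\mathbb T}\le\tilde\beta\}\subset\{\|q\|_{\mathbb T}\le4\beta\}.$$

Condition on which uniform points fall in $W$, and assume (E1) for $W$. By Hoeffding's inequality, the empirical fraction of a given middle set exceeds its volume fraction by $1/8$ with probability at most $e^{-D^3/32}$. There are at most $3e^K$ values of $\tilde\beta$. A union bound shows that (E1) and (E2) hold everywhere with probability at least $1-e^{-L}$.

Fix data with these properties, a set $\mathsf S$, and a rich set $\Omega$. Write $|p|=|p|_\Omega$. All remaining randomness is auxiliary.

**One move:** We execute a move $e=(z,z')$ by choosing a selected point $a\in W_z$ and an unselected point $a'\in W_{z'}$. If condition 1 holds, $a$ is fixed and $a'$ is drawn uniformly from the unselected uniform points of $W_{z'}$. Otherwise $a'$ is fixed and $a$ is drawn uniformly from the selected uniform points of $W_z$. Put

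$$\Lambda_e(p)=p(a')-p(a),\qquad \mu_e=\mathrm E\,\Lambda_e .$$

Both windows lie in $B(z,7d\rho)$. For $x$ in this cube, Taylor expansion gives

$$\rho|\partial_jp(x)-\partial_jp(z)|\le\big(e^{7d^2/D^4}-1\big)|p|_z\le\theta|p|_z,\qquad\theta:=\frac1{3D^3}. \tag{4}$$

Let $b=\rho\max_j|\partial_jp(z)|$. Since $\|a'-a\|_1\le8d\rho$,

$$|\Lambda_e(p)|\le8d(b+\theta|p|_z)\le9d|p|_z . \tag{5}$$

If $e$ is uphill for $p$, then

$$\Lambda_e(p)\ge\big[(6d-2)(1-\theta)-2(d-1)(1+\theta)\big]|p|_z\ge|p|_z . \tag{6}$$

**Independent swaps with mean zero:** By Auerbach's lemma, $\mathcal P$ has a basis $p_1,\dots,p_D$ of unit vectors whose dual functionals $\varphi_1,\dots,\varphi_D$ also have norm one.

We construct $N$ groups of moves starting in $\Omega$, each of size at most $2D(D+1)$. Call a move starting in $\Omega$ *available* if its windows are disjoint from all windows used by earlier groups. Each used move excludes at most $8d\,5^d$ moves, so fewer than $ND^3=D^{73}$ moves are ever unavailable.

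By richness and (6), every $p$ has an available move with $\mu_e(p)\ge|p|/(8D)$. By separation, the convex hull of the available $\mu_e$ contains the dual ball of radius $1/(8D)$. By Carathéodory's theorem, each of the $2D$ functionals $\pm\varphi_l/(8D)$ is a convex combination of at most $D+1$ available $\mu_e$. The moves in these combinations form the next group.

For each group independently, choose one of its $2D$ combinations uniformly, draw one move according to the weights of that combination, and execute it. This gives independent random functionals $\Lambda_1,\dots,\Lambda_N$ with

$$\mathrm E\,\Lambda_i=0,\qquad|\Lambda_i(p)|\le9d|p| . \tag{7}$$

Different groups use disjoint windows. So every outcome exchanges $N$ distinct selected points for $N$ distinct unselected points.

**Decay of the characteristic functions:** Let $\chi_i(p)=\mathrm E\,e^{\mathrm i\Lambda_i(p)}$. We claim that

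$$|\chi_i(p)|\le1-D^{-11}\min(|p|,1)^2\qquad\text{for }D^{-28}\le|p|\le e^{2K}. \tag{8}$$

Some $\pm\varphi_l(p)$ is at least $|p|/D$. Under the corresponding combination, $\mu_e(p)$ has mean at least $|p|/(8D^2)$, and it never exceeds $9d|p|$. So the group draws a move with $\mu_e(p)\ge|p|/(16D^2)$ with probability at least

$$\frac1{2D}\cdot\frac1{144dD^2}\ge D^{-4}.$$

Fix such a move. By (5), $b\ge|p|/D^3=3\theta|p|$. By (4), for some $j$ the function $\rho\,\partial_jp$ has constant sign and magnitude in $[2b/3,4b/3]$ on both windows.

Let $Y$ be the randomly drawn endpoint of the move, and let $W$ be its window. For some real $\omega$,

$$|\mathrm E\,e^{\mathrm i\Lambda_e(p)}|=\mathrm E\cos(p(Y)-\omega).$$

After shifting $\omega$ by a multiple of $2\pi$, the polynomial $q=p-\omega$ satisfies $\sup_W|q|\le\pi+2d|p|\le e^{3K}$. Put $\beta=\min(b,1)/80$, which is at least $e^{-K}$.

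On each segment crossing $W$ in direction $e_j$, the function $q$ is monotone and its range has length at most $8b/3$. This range meets at most $1+b/2$ of the intervals $2\pi l+[-4\beta,4\beta]$, $l\in\mathbb Z$. Each has a preimage of relative length at most $6\beta/b$. So the volume fraction with $\|q\|_{\mathbb T}\le4\beta$ is at most $6\beta/b+3\beta<1/8$.

By (E2), at most a quarter of the uniform points of $W$ have $\|q\|_{\mathbb T}\le\beta$. Since $Y$ is uniform on at least half of the uniform points of $W$, we have $\|q(Y)\|_{\mathbb T}>\beta$ with probability at least $1/2$. Hence

$$|\mathrm E\,e^{\mathrm i\Lambda_e(p)}|\le\frac{1+\cos\beta}{2}\le1-\frac{\beta^2}{5}\le1-\frac{\min(|p|,1)^2}{32000D^6}.$$

Averaging over the move drawn proves (8).

**Fourier inversion:** Let $E=\sum_i\Lambda_i-\tau$ be the error functional, and put

$$F(p)=\mathrm E\,e^{\mathrm iE(p)}=e^{-\mathrm i\tau(p)}\prod_i\chi_i(p).$$

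By (7), $\operatorname{Re}\chi_i(p)\ge1-(9d|p|)^2/2$ and $|\operatorname{Im}\chi_i(p)|\le(9d|p|)^3/6$. This gives three estimates.

- If $|p|\le D^{-28}$, then $|\arg F(p)|\le D^{-28}+243d^3D^{-14}\le1$. So $\operatorname{Re}F(p)\ge0$.
- If $|p|\le1/N$, then in addition $|F(p)|\ge1-41d^2/N$. So $\operatorname{Re}F(p)\ge1/2$.
- If $D^{-28}\le|p|\le e^{2K}$, then (8) gives $|F(p)|\le\exp(-D^{70-11-56})=e^{-D^3}$.

Now take $p=e^K\sum_l\xi_lp_l$, with independent standard normal $\xi_l$. Then

$$\Pr(|p|\le1/N)\ge(3e^KDN)^{-D}\ge4e^{-2KD},\qquad\Pr(|p|>e^{2K})\le e^{-D^3}.$$

Averaging $F$ over $p$ gives

$$\mathrm E\exp\Big(-\frac{e^{2K}}2\sum_lE(p_l)^2\Big)=\mathrm E_p\operatorname{Re}F(p)\ge2e^{-2KD}-2e^{-D^3}\ge e^{-2KD}.$$

Some outcome of the exchange therefore has $\sum_lE(p_l)^2\le4KDe^{-2K}$. For this outcome and every $p\in\mathcal P$,

$$|E(p)|\le|p|\sum_l|E(p_l)|\le2D\sqrt K\,e^{-K}|p|\le e^{-K/2}|p|.$$

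This is (2). ∎

## Proof of Corollary 6

Let $\ell=\lceil\log n\rceil$, and tile $[-\ell,\ell]^d$ by $(2\ell^3)^d$ cubes of side $\ell^{-2}$. With high probability, all data lie in these tiles. For large $n$, the normal density varies by a factor of at most two on each tile.

The gap between the two largest first coordinates, multiplied by $\sqrt{2\log n}$, converges in distribution to an exponential variable (Leadbetter et al., 1983). So with high probability this gap exceeds $1/\ell$.

Call a tile $T$ *heavy* if $nP(T)\ge\ell^2$. The distribution $P$ is a mixture in which the uniform distribution on $T$ has weight $P(T)/2$. For a heavy tile, the number $n_0$ of samples from this component is at least $nP(T)/4$, except with probability $e^{-\ell^2/16}$.

Condition on the component labels, and map $T$ onto $Q$ by translation and scaling. The kernel parameter becomes $\gamma\ell^{-4}$, and the point with the largest first coordinate is $L$-exposed for $L=\ell^5$. By a union bound, the conclusion of Theorem 1 holds in all heavy tiles with high probability.

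**Part 1:** For each heavy tile,

$$P(T\cap\partial_r\mathsf S)\le2P(T)L^C\big(\ell^2r+(nP(T)/4)^{-1/d}\big)\le2L^C(\ell^2r+4n^{-1/d}).$$

The rest of $\mathbb R^d$ has mass $O(\ell^{3d+2}/n)$. Summing over the tiles proves the bound.

**Part 2:** We count the consecutive pairs of order statistics in which exactly one point is selected. At most $2\ell^3$ pairs straddle two tiles. With high probability, each tile that is not heavy contains at most $2\ell^2$ points.

For a heavy tile of length $|T|$, put $r_T=\ell^2|T|/(nP(T))$. Divide $T$ into equal cells of length between $r_T/2$ and $r_T$. Each cell has expected count between $\ell^2/4$ and $2\ell^2$, and there are $O(n)$ cells in all. So with high probability every cell contains between $1$ and $4\ell^2$ points.

Consecutive points of $T$ then lie in the same cell or in adjacent cells. If exactly one is selected, the cell of the left point is contained in $\partial_{2r_T}\mathsf S$. The rescaled radius $2r_T/|T|$ is at least $1/n_0$, so Theorem 1 bounds the length of $T\cap\partial_{2r_T}\mathsf S$ by $2L^Cr_T$. There are thus at most $4L^C$ such cells, and at most $16\ell^2L^C$ such pairs, in $T$. Summing over the tiles completes the proof. ∎

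## Proof of Corollary 7

A cell that contains both selected and unselected points lies in $\partial_h\mathsf S$. By Corollary 6, such cells have total $P$-mass at most $1/\log n$.

The cells that contain only selected points have empirical mass at most $m/n$. Only polylogarithmically many cells meet $[-\log n,\log n]^d$. So the sum over cells of the absolute difference between empirical mass and $P$-mass tends to zero in probability. Hence the cells that contain any prototype have $P$-mass at most $m/n+o(1)$, uniformly over optimal $\mathsf S$.

For a test point in any other cell, its label is independent of the label of its nearest prototype. This proves the lower bound.

A uniformly random subset consists of $m$ independent samples from $P$. Fix $\varepsilon>0$. With probability $1-O(\varepsilon)$, a test point lies in a fixed compact set and is farther than $\varepsilon h$ from the boundary of its cell. The probability that no prototype lies within $\varepsilon h$ of such a point is at most $\exp(-c_\varepsilon mh^d)$, which tends to zero. Otherwise the nearest prototype lies in the same cell. Letting $\varepsilon\to0$ completes the proof. ∎

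## Proof of Proposition 8

For either kernel, a random $m$-subset has expected squared MMD at most $1/m$, so an optimal set has MMD at most $m^{-1/2}$. The witness function of the complement is $-\frac m{n-m}f$, so the complement obeys the same bound.

The expected squared MMD between the full sample and $P$ is at most $1/n$. By Markov's inequality and the triangle inequality, with high probability both the selected and the unselected points are within MMD $\varepsilon=2m^{-1/3}$ of $P$.

Suppose one of these two sets avoids $B(x,r)$, where $x\in Q$ and $r\le1$. The constants below depend only on $d$ and $\gamma$.

**Gaussian kernel:** For $\omega\ge1$, let

$$\psi(y)=\prod_{j=1}^d\left(\frac{\sin\omega(y_j-x_j)}{\omega(y_j-x_j)}\right)^{2d}.$$

Then $\int\psi\,dP\ge c\,\omega^{-d}$, and $\psi\le(\omega r)^{-2d}$ outside $B(x,r)$. The function $\psi$ has bounded $L^2$ norm, and its Fourier transform is supported in $[-2d\omega,2d\omega]^d$. Since $\|\psi\|_{\mathcal H}^2$ is proportional to $\int|\hat\psi(\xi)|^2e^{\|\xi\|^2/(4\gamma)}d\xi$, we have $\|\psi\|_{\mathcal H}\le e^{O(\omega^2)}$.

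Take $\omega$ to be a small enough constant multiple of $\sqrt{\log m}$. Then

$$c\,\omega^{-d}-(\omega r)^{-2d}\le\varepsilon\|\psi\|_{\mathcal H}\le m^{-1/4}.$$

This forces $r=O(\omega^{-1/2})=O((\log m)^{-1/4})$.

**Laplace kernel:** The Hilbert space is the Sobolev space of order $(d+1)/2$, with an equivalent norm. A fixed nonnegative smooth bump, rescaled to be supported in $B(x,r)$, has norm $O(r^{-1/2})$ and $P$-integral at least $cr^d$. Hence $r^{d+1/2}=O(\varepsilon)$, which gives $r=O(m^{-2/(6d+3)})$. ∎
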